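# How Much Gradient Noise Does diffGrad Tolerate? A Sharp Threshold and a Failure on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive variants of Stochastic Gradient Descent (SGD) choose their step sizes from noisy gradients. The diffGrad optimizer multiplies each Adam step by a friction coefficient in $[1/2,1]$, computed from the difference of two consecutive gradients. For Adam, any fixed noise-to-signal ratio is harmless once the decay rate $\beta_2$ is close enough to one. In this paper, the corresponding tolerance of diffGrad is shown to be finite, and it is computed exactly. Measured coordinatewise, it equals
$$\kappa_*=\frac{8}{(1-\beta_1^2)\sqrt{10\sqrt{10}-28}}\approx\frac{4.203}{1-\beta_1^2}.$$
Below this ratio, diffGrad finds stationary points of smooth non-convex problems in every dimension. Above it, diffGrad can diverge on a convex function of one variable. The constant comes from the Ahlswede–Katona theorem of extremal graph theory. When noise is measured in the Euclidean norm, the tolerance falls as $d^{-1/2}$ with the dimension $d$. We also construct linearly separable datasets, with normalized margin arbitrarily close to one, on which diffGrad eventually misclassifies every training example while Adam fits them all. No other non-constant friction function removes the underlying bias, but delaying the momentum by two steps does.

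## I. Introduction

Neural networks are mostly trained with mini-batch gradients. An optimizer that computes both its direction and its step size from the same mini-batches correlates the two, so its average step need not be a descent step.

For Adam [1], this effect is well studied. Reddi et al. [2] gave convex problems on which Adam fails. Heilman and Mohanty [3] extended such examples to all decay rates and to several variants. Zhou et al. [4] traced the failure to the correlation between the gradient and the second moment, and proposed AdaShift to remove it. Dereich et al. [5] showed that asymmetric noise displaces the limit of Adam on quadratic problems. However, this bias vanishes as $\beta_2\to1$. Zhang et al. [6] proved that, on finite sums satisfying a strong growth condition with any constant, Adam converges once $\beta_2$ is large enough.

Dubey et al. [7] introduced diffGrad, which slows a parameter down when its gradient changes little between iterations. Their regret theorem assumes bounded iterates and a decaying $\beta_1$. Its proof is modelled on the argument of [1], which was shown to be flawed in [2], and it is not used here. Their motivation treats the gradient difference as information about the landscape. With a small learning rate, however, this difference is almost entirely sampling noise. It is therefore natural to ask how much noise diffGrad tolerates before it stops descending. To our knowledge, this question has not been studied.

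Two other lines of work are related. The behavior of Adam on separable data has been studied in the full-batch [8] and per-sample [9] settings, where the issue is which separator is selected. The recent preprint [10] uses a bound on the degree variance of graphs to control sign errors of rules based on two gradient observations. Our Theorem 1 makes a similar passage from pairs of samples to graphs, but it needs the extremal result at every edge density.

This paper makes the following contributions:

- The worst-case bias caused by the friction is computed exactly.
- A convergence theorem and a matching divergence theorem identify the threshold $\kappa_*$. The error floor under additive noise and the Euclidean threshold are determined up to absolute constants.
- For every momentum and batch size, a separable dataset is constructed on which the training accuracy of diffGrad tends to zero. Raising $\beta_2$ does not help.
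- Every non-constant friction function is shown to be biased, and a lagged variant without this bias is given.

Section II fixes the setting, and Section III computes the bias. Sections IV and V treat convergence and divergence. Section VI treats classification, Section VII treats variants, and Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be the objective. At iteration $t$ the optimizer receives $g_t=g(\theta_t,\zeta_t)$, where the mini-batches $\zeta_t$ are independent and identically distributed. The norm $\|\cdot\|$ is Euclidean. We always assume the following.

**(A1)** $F$ is bounded below, $\mathbb E g(\theta,\zeta)=\nabla F(\theta)$, $|g_i(\theta,\zeta)|\le G$, and $g(\cdot,\zeta)$ is $L$-Lipschitz.

Noise is measured by a coordinatewise affine condition of the kind used for Adam in [11].

**(A2)** For all $\theta$ and $i$, the standard deviation of $g_i(\theta,\zeta)$ is at most $\kappa|\partial_iF(\theta)|+\sigma_i$.

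Let $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $\alpha_t=\alpha/\sqrt t$ with $\alpha\in(0,1]$. Put $\tau_t=\sum_{k\le t}\alpha_k\ge\alpha\sqrt t$. Starting from $m_0=v_0=g_0=0$, the moments are computed coordinatewise as
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2. \tag{1}$$
With $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$, the update is
$$\theta_{t+1}=\theta_t-\alpha_tU_t,\qquad U_t=\frac{\phi(g_{t-1}-g_t)\,\hat m_t}{\sqrt{\hat v_t}+\epsilon}. \tag{2}$$
Adam has $\phi\equiv1$, and diffGrad has $\phi(x)=1/(1+e^{-|x|})$.

To describe the average step, let $X_0,X_1,\dots$ be independent copies of a bounded real random variable $X$. Here $X_j$ stands for the gradient seen $j$ steps ago. Write $\mu=\mathbb EX$, $s^2=\operatorname{Var}X$ and $M^2=\mathbb EX^2$. With $w_j=(1-\beta_1)\beta_1^j$ and $u_j=(1-\beta_2)\beta_2^j$, set
$$m=\sum_jw_jX_j,\qquad v=\sum_ju_jX_j^2,\qquad \xi=\phi(X_1-X_0), \tag{3}$$
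$$h(X)=\mathbb E[\xi m],\qquad H(X)=\mathbb E\Big[\frac{\xi m}{\sqrt v+\epsilon}\Big]. \tag{4}$$
If $\phi$ is even, then $H(-X)=-H(X)$. The mean field $V$ is defined by $V_i(\theta)=H(g_i(\theta,\zeta))$. It is the analogue of the Adam vector field of Dereich and Jentzen [12].

If $|X|\le G$, then $\mathbb Ev=M^2$ and $\operatorname{Var}v\le G^4(1-\beta_2)$. Since $|\sqrt v-M|\le|v-M^2|^{1/2}$, it follows that
$$\Big|H(X)-\frac{h(X)}{M+\epsilon}\Big|\le \sup|\phi|\;G^2\epsilon^{-2}(1-\beta_2)^{1/4}. \tag{5}$$
For Adam, $h(X)=\mu$, which explains why a large $\beta_2$ restores descent.

## III. The Bias of the Friction Coefficient

The friction is correlated with the two newest gradients. Their total weight in the momentum is
$$\lambda=w_0+w_1=1-\beta_1^2.$$
For diffGrad, let $A=\mathbb E\xi\in[1/2,1]$ and $b=\operatorname{Cov}(\xi,X_0)/A$.

**Theorem 1.** *For every bounded $X$,*
$$h(X)=A(\mu+\lambda b),\qquad |b|\le\min\{c_*s,\ s^2/2\}, \tag{6}$$
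*where*
$$c_*=\tfrac18\sqrt{10\sqrt{10}-28}=0.2379\ldots$$
*The constant $c_*$ cannot be decreased. If $X$ is symmetric about its mean, then $b=0$.*

Thus diffGrad follows the shifted gradient $\mu+\lambda b$, and the shift does not involve $\beta_2$. The worst noise repeats one value with probability $p_*=4-\sqrt{10}\approx0.84$ and is otherwise scattered around a distant second value. Repetitions of the first value halve the step, whereas the scattered values are almost never slowed down.

## IV. Convergence Analysis

Put $\kappa_*=1/(c_*\lambda)$. Stationarity is measured by
$$Q(\theta)=\sum_{i=1}^d\frac{(\partial_iF(\theta))^2}{(1+\kappa)|\partial_iF(\theta)|+\sigma_i+\epsilon}.$$

**Theorem 2.** *Let $\kappa<\kappa_*$, $\delta=1-c_*\lambda\kappa$ and $\rho>0$. There is $\bar\beta<1$, depending only on $\beta_1$, $\kappa$ and $\rho$, such that under (A1) and (A2), diffGrad with $\beta_2\ge\bar\beta$ satisfies, for all $T\ge1$,*
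$$\frac1{\tau_T}\sum_{t=1}^T\alpha_t\,\mathbb EQ(\theta_t)\le\Big(\frac{4\lambda^2}{\delta^2}+\rho\Big)\sum_{i=1}^d\sigma_i+\frac{C\log^2(T+1)}{\alpha\sqrt T}. \tag{7}$$
*The constant $C$ does not depend on $T$ or $\alpha$.*

The constant $C$ does depend on $d$, $G$, $L$ and $\epsilon$. The threshold, the required $\beta_2$ and the coefficient of $\sum_i\sigma_i$ do not. Since $|\partial_iF|\le G$, the following is immediate.

**Corollary 1.** *If in addition all $\sigma_i=0$, then $\min_{t\le T}\mathbb E\|\nabla F(\theta_t)\|^2=O(\log^2T/\sqrt T)$.*

## V. Analysis over Synthetic Functions

We say that an optimizer *diverges* on a problem with a given starting point if $\mathbb P(F(\theta_t)\to\infty)\to1$ as $\alpha\to0$. Such a failure cannot be attributed to a large learning rate. In each statement below, the problem is chosen before $\beta_2$.

**Theorem 3.** *Fix $\beta_1$ and $\epsilon$. In each of the following cases there is a one-dimensional problem, with convex $F$ and satisfying (A1) and (A2), that has the stated property.*

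*(a) For $\kappa>\kappa_*$ and $\sigma=0$, diffGrad diverges for all $\beta_2$ close enough to one.*

*(b) For $\kappa\ge7/\lambda$ and $\sigma=0$, diffGrad diverges for all $\beta_2\in[0,1)$.*

*(c) For $\kappa=0$ and any large enough $\sigma$, almost surely $Q(\theta_t)\ge\lambda^2\sigma/25$ for all large $t$. This holds for all $\beta_2$ close enough to one, all $\alpha$ and all $\theta_1$.*

Corollary 1 and part (a) show that $\kappa_*$ is the exact tolerance as $\beta_2\to1$. It is about $4.2$ without momentum and about $22.1$ for $\beta_1=0.9$. By part (b), no other choice of $\beta_2$ improves it by more than the factor $7c_*<1.67$. By part (c), the floor in (7) is sharp for $\kappa=0$ up to an absolute constant.

The strong growth condition in [6] is Euclidean. For diffGrad, this version of the threshold depends on the dimension.

**Theorem 4.** *Consider problems satisfying (A1) and $\mathbb E\|g-\nabla F\|^2\le\kappa^2\|\nabla F\|^2$ at every $\theta$. Put $\Lambda=\lambda^2\kappa\sqrt{d(1+\kappa^2)}$.*

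*(a) If $\Lambda<1/4$, the conclusion of Corollary 1 holds on all such problems once $\beta_2\ge\bar\beta(\beta_1,\kappa,d)$.*

*(b) If $\Lambda>400$, there is such a problem with convex $F$ on which diffGrad diverges for all $\beta_2$ close enough to one.*

Hence, at fixed momentum, every positive Euclidean noise level permits divergence in high enough dimension.

## VI. Classification Analysis

For $d\ge2$, the unbiased estimates used in Theorem 4(b) are not gradients of sample losses. The same mechanism, however, acts on the cross entropy loss.

### A. Setup

Let $z_1,\dots,z_n\in\mathbb R^d$ be the training inputs multiplied by their labels $\pm1$, and let
$$F(\theta)=\frac1n\sum_{k=1}^n\log\big(1+e^{-\langle z_k,\theta\rangle}\big).$$
Example $k$ is classified correctly when its margin $\langle z_k,\theta\rangle$ is positive. The dataset has *normalized margin* at least $\gamma$ if some unit vector gives every example a margin of at least $\gamma\max_k\|z_k\|$. Each mini-batch consists of $N_b$ uniform draws with replacement, and training starts at $\theta_1=0$.

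### B. Comparison with Adam

**Theorem 5.** *Fix $\beta_1$, $\epsilon$, $N_b$ and $\gamma\in(0,1)$. There is a dataset with normalized margin at least $\gamma$ such that, for every $\beta_2\in[3/4,1)$, each of the following has probability tending to one as $\alpha\to0$.*

*(a) Under diffGrad, $\langle z_k,\theta_t\rangle\to-\infty$ for every $k$.*

*(b) Under Adam, some iterate has all margins above any level prescribed in advance.*

*If $N_b$ is odd, the same holds for every $\beta_2\in[0,1)$.*

These datasets are very easy. If $\gamma>1/\sqrt2$, all inner products $\langle z_k,z_l\rangle$ are positive, so a single SGD step classifies every example correctly. In the construction, diffGrad moves correctly along one dominant feature. It moves the wrong way along many weak features, and together these outweigh the dominant one.

## VII. Analysis of diffGrad Variants

Several other friction functions are tested in [7]. They include the signed sigmoid DFC1 and a rescaled version DFC2 with range $[0.5,5]$. The next result covers both.

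**Theorem 6.** *Fix $\beta_1$ and $\epsilon$. Let $\phi$ be positive, bounded, Lipschitz and non-constant. There is a one-dimensional convex problem satisfying (A1), with additive two-valued noise, on which (2) gives $F(\theta_t)\to\infty$ almost surely. This holds for all $\beta_2$ close enough to one, all $\alpha$ and all $\theta_1$.*

The bias can instead be removed by a time shift, in the spirit of AdaShift [4]. Every past gradient is present in $m_t$, so it is the momentum that should be delayed. Define *lagged diffGrad* by keeping the original $\phi$ and using
$$U_t=\frac{\phi(g_{t-1}-g_t)\,\hat m_{t-2}}{\sqrt{\hat v_t}+\epsilon},\qquad \hat m_0=\hat m_{-1}=0. \tag{8}$$
In (3), this gives $w_0=w_1=0$ and $w_j=(1-\beta_1)\beta_1^{j-2}$ for $j\ge2$. Then $\xi$ and $m$ are independent, so $h(X)=A\mu$.

**Corollary 2.** *For lagged diffGrad, Theorems 2 and 4(a) hold with $\lambda=0$, and hence for every $\kappa$. The floor in (7) can be made arbitrarily small by raising $\beta_2$. The datasets of Theorem 5 can be chosen so that part (b) also holds for lagged diffGrad.*

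## VIII. Conclusion

In this paper, the noise tolerance of diffGrad is determined. The friction shifts each gradient coordinate by up to $c_*(1-\beta_1^2)$ standard deviations, and this shift survives the limit $\beta_2\to1$ that repairs Adam. It yields an exact convergence threshold, and it can reverse learning on well separated data.

These are worst-case results for sampling with replacement. The datasets of Theorem 5 have large entries and high dimension. By (6), the shift is only quadratic in the noise when the noise is small, so the results do not conflict with the CIFAR accuracies in [7]. The critical case $\kappa=\kappa_*$ and the exact threshold at a fixed $\beta_2$ are not settled here.

## Appendix

### A. Proof of Theorem 1

The coefficient $\xi$ is symmetric in $X_0,X_1$ and independent of the other $X_j$. This gives the identity in (6). If $X$ is symmetric, reflection about $\mu$ preserves $\xi$ and negates $X_0-\mu$, so $b=0$.

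Since $0\le\xi-\frac12\le|X_0-X_1|/4$, the Cauchy–Schwarz inequality gives
$$A|b|=\tfrac12\big|\mathbb E[(\xi-\tfrac12)(X_0+X_1-2\mu)]\big|\le s^2/4.$$
Hence $|b|\le s^2/2$.

For the linear bound we use the Ahlswede–Katona theorem [13], in the form of [14, Theorem 1.3 with $k=2$]. If $W:[0,1]^2\to[0,1]$ is symmetric and measurable with integral $e$, then
$$\int_0^1\Big(\int_0^1W(x,y)\,dy\Big)^2dx\le\max\{e^{3/2},\ (1-e)^{3/2}+2e-1\}. \tag{9}$$
Equivalently, the degree function $\int W(\cdot,y)\,dy$ has variance at most $\max\{f(e),f(1-e)\}$, where $f(e)=e^{3/2}-e^2$.

Realize $X$ on $[0,1]$ by its quantile function and take $W=2(1-\xi)$. Then $A=1-e/2$, and $\operatorname{Cov}(\xi,X_0)$ is $-\frac12$ times the covariance of $X$ with the degree function. Therefore
$$|b|\le s\,\frac{\sqrt{\max\{f(e),f(1-e)\}}}{2-e}.$$
The numerator is unchanged by $e\mapsto1-e$, so it suffices to maximize over $e\ge1/2$. Put $p=\sqrt e$ and $q=\sqrt{1-e}$. Then $f(e)-f(1-e)=(p-q)(1-p)(1-q)\ge0$. Hence $|b|\le s\max_pc(p)$, where
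$$c(p)=\frac{\sqrt{p^3(1-p)}}{2-p^2}.$$
On $(0,1)$, the derivative of $c$ has the sign of $p^2-8p+6$. The maximum is therefore at $p_*=4-\sqrt{10}$. There $2-p_*^2=8(1-p_*)$, and
$$c(p_*)^2=\frac{p_*^3}{64(1-p_*)}=\frac{10\sqrt{10}-28}{64}.$$

For sharpness, let $I$ be Bernoulli with parameter $p\in(0,1)$, and let $\Upsilon$ be independent and uniform on $[0,1]$. Define $X(p,x,S)$ as the increasing affine image of $I+S^{-1/2}(1-I)\Upsilon$ that has mean $xS$ and standard deviation $S$. As $S\to\infty$,
$$\frac XS\to x+\frac{I-p}{\sqrt{p(1-p)}}\ \text{ uniformly},\qquad \xi\to1-\tfrac12I_0I_1\ \text{ almost surely}.$$
By bounded convergence, $A\to1-p^2/2$ and $\operatorname{Cov}(\xi,X_0)/S\to-\frac12\sqrt{p^3(1-p)}$. Thus
$$\frac bS\to-c(p),\qquad \frac{h(X)}S\to\Big(1-\frac{p^2}2\Big)\big(x-\lambda c(p)\big). \tag{10}$$
Taking $p=p_*$ completes the proof. ∎

### B. Averaging

The following lemma uses the Poisson equation method of stochastic approximation [15]. Constants $C$ are independent of $t$, $T$ and $\alpha$.

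**Lemma 1.** *Assume (A1), and consider (2) or (8) with any bounded Lipschitz $\phi$. Then $V$ is bounded and Lipschitz, and the following hold.*

*(a) $\big|\mathbb E\sum_{t\le T}\alpha_t\langle\nabla F(\theta_t),U_t-V(\theta_t)\rangle\big|\le C\log^2(T+1)$.*

*(b) For every $\pi>0$ there is $K$, independent of $\alpha$, such that with probability at least $1-\pi$,*
$$\Big\|\theta_{t+1}-\theta_1+\sum_{k\le t}\alpha_kV(\theta_k)\Big\|\le K\sqrt{\alpha\tau_t}\quad\text{for all }t. \tag{11}$$

*(c) Let $\dot\vartheta=-V(\vartheta)$ and $\vartheta(0)=\theta_1$. On the event (11),*
$$\|\theta_{t+1}-\vartheta(\tau_t)\|\le(K\sqrt{\alpha\tau_t}+C\alpha\tau_t)e^{C\tau_t}.$$

*Proof.* Let $\mathcal U(x_0,x_1,\dots)$ be the value of $\xi m/(\sqrt v+\epsilon)$ on a sequence in $[-G,G]$. Put $r=\max\{\beta_1,\sqrt{\beta_2},1/2\}$. Since $\sqrt v$ is a weighted Euclidean norm, $\mathcal U$ is bounded and
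$$|\mathcal U(x)-\mathcal U(y)|\le C\sum_jr^j|x_j-y_j|. \tag{12}$$
This gives the claims about $V$.

Extend $(\zeta_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and let $\mathcal F_t=\sigma(\zeta_k:k\le t)$. Define
$$\bar U_{t,i}(\theta)=\mathcal U\big(g_i(\theta,\zeta_t),g_i(\theta,\zeta_{t-1}),\dots\big).$$
The steps $U_t$ are bounded, and $\alpha_{t-j}\le\sqrt{j+1}\,\alpha_t$ for $j<t$. Hence $\|\theta_t-\theta_{t-j}\|\le C(j+1)^{3/2}\alpha_t$. Initialization and bias correction contribute $O(r^t)$. So (12) gives
$$\|U_t-\bar U_t(\theta_t)\|\le C(r^t+\alpha_t).$$

Next, define
$$P_t(\theta)=\sum_{k\ge0}\big(\mathbb E[\bar U_{t+k}(\theta)\mid\mathcal F_{t-1}]-V(\theta)\big).$$
Replacing the batches before time $t$ by independent copies in (12) shows that term $k$ has norm at most $Cr^k$. Each term is also $C$-Lipschitz in $\theta$. Hence $P_t$ is bounded, and
$$\|P_{t+1}(\theta_{t+1})-P_{t+1}(\theta_t)\|\le C\sum_k\min\{r^k,\alpha_t\}\le C\alpha_t\log(2/\alpha_t).$$
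The iterate $\theta_t$ is $\mathcal F_{t-1}$-measurable. So $D_t=\bar U_t(\theta_t)-V(\theta_t)+P_{t+1}(\theta_t)-P_t(\theta_t)$ is a bounded martingale difference. We obtain
$$U_t-V(\theta_t)=D_t+P_t(\theta_t)-P_{t+1}(\theta_{t+1})+R_t, \tag{13}$$
where $\|R_t\|\le C(r^t+\alpha_t\log(2/\alpha_t))$.

For (a), pair (13) with $\alpha_t\nabla F(\theta_t)$ and sum. The martingale terms have mean zero. By summation by parts, the $P$ terms contribute at most
$$C+C\sum_{t\le T}\|\alpha_{t+1}\nabla F(\theta_{t+1})-\alpha_t\nabla F(\theta_t)\|\le C\log(T+1).$$
The remainders contribute at most $C\log^2(T+1)$.

For (b), multiply (13) by the step size and sum up to $t$. The $P$ terms give $O(\alpha)$. The remainders give at most $C\alpha+C\sum_{k\le t}\alpha_k^{3/2}\le C\alpha t^{1/4}$. Azuma's inequality in each coordinate gives
$$\mathbb P\Big(\Big\|\sum_{k\le t}\alpha_kD_k\Big\|>K'\alpha t^{1/4}\Big)\le2d\exp\Big(-\frac{K'^2\sqrt t}{C(1+\log t)}\Big).$$
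The sum over $t$ is below $\pi$ for large $K'$. Finally, $\alpha t^{1/4}\le\sqrt{\alpha\tau_t}$.

For (c), note that $\vartheta(\tau_t)=\theta_1-\sum_{k\le t}\alpha_kV(\vartheta(\tau_{k-1}))+O(\alpha\tau_t)$. Compare with (11) and apply the discrete Gronwall inequality. ∎

### C. Convergence Proof

Estimate (5) depends on the scale of $X$, so it cannot give a problem-independent $\bar\beta$. The next lemma is uniform in the scale. As in [6], it rests on the concentration of $v$ for large $\beta_2$.

**Lemma 2.** *Let $\delta=1-c_*\lambda\kappa>0$ and $\rho>0$. There is $\bar\beta(\beta_1,\kappa,\rho)<1$ such that, for all $\beta_2\ge\bar\beta$, $\epsilon>0$, $\sigma\ge0$ and bounded $X$ with $s\le\kappa|\mu|+\sigma$,*
$$(M+\epsilon)\,\mu H(X)\ge\frac\delta8\mu^2-\Big(\frac{\lambda^2}{2\delta}+\rho\Big)\sigma M. \tag{14}$$
*This holds for diffGrad, and for lagged diffGrad with $\lambda=0$.*

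*Proof.* The case $\mu=0$ is trivial, and $H$ is odd, so assume $\mu>0$. Put $\eta=\sqrt{1-\beta_2}$ and $B=1+\kappa+6/\rho$. Choose $\bar\beta\ge1/2$ so that, for $\beta_2\ge\bar\beta$,
$$\sum_jw_j\beta_2^{-j/2}\le2,\qquad \eta\le\frac{\delta}{360B^3}.$$
Since $|X_j|\le\sqrt{v/u_j}$, the first condition gives $|m|\le2\sqrt v/\eta$.

*Case 1: $\mu<\rho\sigma/6$.* Let $N=\lceil\eta^{-2}\rceil$, so that $\beta_2^{N-1}\ge1/4$. Then $v\ge\frac14\eta^2\beta_2^j\sum_{k=j}^{j+N-1}X_k^2$. Exchangeability gives $\mathbb E[X_j^2/v]\le4\beta_2^{-j}$, with $0/0=0$. Hence
$$|H|\le2\sum_jw_j\beta_2^{-j/2}\le4.$$
Also $|H|\le M/\epsilon$, so $(M+\epsilon)|H|\le5M$. Since $\mu\le M$, the left side of (14) is at least $\delta\mu^2/8-6\mu M\ge\delta\mu^2/8-\rho\sigma M$.

*Case 2: $\mu\ge\rho\sigma/6$.* Now $M\le\mu+s\le B\mu$. Put $a=\mathbb E|X|\in[\mu,M]$ and
$$J=\frac1{\max\{\sqrt v,a/2\}+\epsilon}.$$
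By Jensen's inequality, $\sqrt v\ge\sum_ju_j|X_j|$. This sum has mean $a$ and variance at most $\eta^2M^2$. Chebyshev's inequality gives $\mathbb P(\sqrt v<a/2)\le4\eta^2B^2$. On that event, $|m|/(\sqrt v+\epsilon)\le2M/(\eta(M+\epsilon))$. Therefore
$$|H-\mathbb E[\xi mJ]|\le\frac{8\eta B^2M}{M+\epsilon}.$$

Let $J_j$ be $J$ with the terms of indices $0$, $1$ and $j$ deleted from $v$. It is independent of $\xi X_j$. The deletion changes $\sqrt v$ by at most $\sqrt3\,\eta M$ in $L^2$. As a function of $\sqrt v$, $J$ has Lipschitz constant at most $(a/2+\epsilon)^{-2}\le4B^2(M+\epsilon)^{-2}$. Hence
$$|\operatorname{Cov}(\xi X_j,J)|=|\operatorname{Cov}(\xi X_j,J-J_j)|\le\frac{7\eta B^2M}{M+\epsilon}.$$
Summing with the weights $w_j$ and using $M\le B\mu$,
$$|H-h\,\mathbb EJ|\le\frac{15\eta B^3\mu}{M+\epsilon}\le\frac{\delta\mu}{24(M+\epsilon)}. \tag{15}$$

We next bound $\mu h$. If $c_*\lambda\sigma\le\delta\mu/2$, Theorem 1 gives $h\ge A(\delta\mu-c_*\lambda\sigma)\ge\delta\mu/4$. Otherwise $\mu\le\lambda\sigma/(2\delta)$, because $c_*<1/4$. In that case we use $A|b|=|\mathbb E[(\xi-A)X_0]|\le a/2$, which gives $\mu h\ge\mu^2/2-\lambda\mu a/2$. In both cases,
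$$\mu h\ge\frac{\delta\mu^2}4-\frac{\lambda^2\sigma a}{4\delta}. \tag{16}$$

Finally, Jensen's inequality gives $\mathbb EJ\ge2/(3(M+\epsilon))$. Also $aJ\le2a/(a+\epsilon)\le2M/(M+\epsilon)$. Together with (15) and (16), these yield
$$(M+\epsilon)\mu H\ge\Big(\frac16-\frac1{24}\Big)\delta\mu^2-\frac{\lambda^2\sigma M}{2\delta},$$
which implies (14). ∎

*Proof of Theorem 2.* Smoothness gives $F(\theta_{t+1})\le F(\theta_t)-\alpha_t\langle\nabla F(\theta_t),U_t\rangle+C\alpha_t^2$. Summing and using Lemma 1(a),
$$\sum_{t\le T}\alpha_t\,\mathbb E\langle\nabla F(\theta_t),V(\theta_t)\rangle\le C\log^2(T+1). \tag{17}$$
Apply Lemma 2 in each coordinate with $\rho\delta/8$ in place of $\rho$. Since $M_i\le(1+\kappa)|\partial_iF|+\sigma_i$,
$$\langle\nabla F,V\rangle\ge\frac\delta8\Big(Q-\Big(\frac{4\lambda^2}{\delta^2}+\rho\Big)\sum_i\sigma_i\Big).$$
Substitution into (17) gives (7). ∎

*Proof of Theorem 4(a).* Fix $\theta$, and let $\mu,s,M\in\mathbb R^d$ collect the coordinatewise quantities. Apply Lemma 2 in coordinate $i$ with $\kappa=0$ and $\sigma=s_i$. Since $M_i\le\|M\|$ and $\sum_is_i\le\sqrt d\,\|s\|$,
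$$\langle\nabla F,V\rangle\ge\frac{\|\mu\|^2/8-(\lambda^2/2+\rho)\sqrt d\,\|s\|\,\|M\|}{\|M\|+\epsilon}.$$
Here $\|s\|\,\|M\|\le\kappa\sqrt{1+\kappa^2}\,\|\mu\|^2$ and $\|M\|\le G\sqrt d$. If $\Lambda<1/4$ and $\rho$ is small, the right side is at least a fixed positive multiple of $\|\nabla F\|^2$. Now use (17). ∎

Both proofs apply without change to (8) with $\lambda=0$. This gives the convergence claims of Corollary 2.

### D. Divergence Proofs

Let $\psi$ be the Huber function, defined by $\psi(0)=0$ and $\psi'(x)=\max\{-1,\min\{1,x\}\}$. Two constructions are used, and both satisfy (A1).

*Multiplicative noise.* This construction is similar to the example in [6]. Let $X\in\mathbb R^d$ be bounded with mean $\mu$, and suppose that
$$\sum_i\mu_iH(X^{(i)})=-c<0. \tag{18}$$
Take $F(\theta)=\psi(\langle\mu,\theta\rangle)$, $g=\psi'(\langle\mu,\theta\rangle)X$ and $\langle\mu,\theta_1\rangle=2$. The noise-to-signal ratios of $g$ are those of $X$. On the half-space $\langle\mu,\theta\rangle\ge1$ we have $\langle\mu,V\rangle=-c$. As long as the iterates stay there, (11) gives
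$$\langle\mu,\theta_{t+1}\rangle\ge2+c\tau_t-K\|\mu\|\sqrt{\alpha\tau_t}\ge2+\frac{c\tau_t}2-\frac{K^2\|\mu\|^2\alpha}{2c}.$$
For small $\alpha$, induction shows that they never leave and that $F(\theta_t)\to\infty$. Since $\pi$ is arbitrary, (18) implies divergence.

*Additive noise.* Let $N$ be bounded and centered with $h(N)\ne0$, and let $0<\mu<|h(N)|/\mathbb E\xi$. Take $F=\mu\psi$ and $g=\mu\psi'(\theta)+N$. A shift does not change $\xi$, so $h(g)=h(N)+\mu\psi'(\theta)\mathbb E\xi$. This has a fixed sign and is bounded away from zero. By (5), the same is true of $V$ for $\beta_2$ close to one. Then (11), with $\pi$ arbitrary, gives $|\theta_t|\to\infty$ almost surely.

*Proof of Theorem 3.* (a) Choose $x$ with $1/\kappa<x<\lambda c_*$. By (10), $X=X(p_*,x,S)$ has $h(X)<0$ for large $S$. Its mean is positive, and $s/\mu=1/x<\kappa$. By (5), condition (18) holds for $\beta_2$ close to one.

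(b) Take $p=\frac12+\frac\lambda{14}$ and $x=(2p-1)/(2\sqrt{p(1-p)})$. Then $x>\lambda/7\ge1/\kappa$. The inequality $x<\lambda c(p)$ is equivalent to $(2-p^2)/7<2p^2(1-p)$. It holds because, for $1/2<p\le4/7$, the left side is below $1/4$ and the right side is above $1/4$.

For this $x$, both limiting values of $X(p,x,S)/S$ have modulus $1/(2\sqrt{p(1-p)})$. So $(\sqrt v+\epsilon)/S$ tends to this constant, uniformly in the sample and in $\beta_2$. By (10), a single large $S$ gives $H(X)<0$ for all $\beta_2$.

(c) Take $N=X(p_*,0,\sigma)$ and $\mu=0.23\lambda\sigma$. By (10), the additive construction applies for large $\sigma$. If also $\sigma\ge100\epsilon$, then for $|\theta|\ge1$,
$$Q(\theta)=\frac{\mu^2}{\mu+\sigma+\epsilon}\ge\frac{0.23^2}{1.24}\lambda^2\sigma>\frac{\lambda^2\sigma}{25}.\qquad∎$$

*Proof of Theorem 4(b).* If $d=1$, then $\Lambda\le1+\lambda^2\kappa^2$. So $\lambda\kappa>19$, and Theorem 3(a) applies.

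Let $d\ge2$. Let $X^{(1)}=S(1\pm\kappa/\sqrt2)$ with equal probabilities. Give each other coordinate the law $X(p_*,\lambda c_*/2,S')$, where $S'=S\kappa/\sqrt{2(d-1)}$. The total variance is $\kappa^2S^2\le\kappa^2\|\mu\|^2$.

Consider $\sum_i\mu_ih(X^{(i)})/(M_i+\epsilon)$. The first coordinate is symmetric, so $h(X^{(1)})\le S$, and its term is at most $S\sqrt{2/(1+\kappa^2)}$. By (10), for large $S$ each other term equals
$$-(1+o(1))\frac{(1-p_*^2/2)\,c_*^2\lambda^2S'}{4\sqrt{1+\lambda^2c_*^2/4}}\le-0.009\lambda^2S'.$$
Since $(d-1)S'\ge S\kappa\sqrt d/2$, the sum is at most $S(\sqrt2-0.0045\Lambda)/\sqrt{1+\kappa^2}<0$. By (5), condition (18) holds for $\beta_2$ close to one. ∎

*Proof of Theorem 6.* Choose $\Delta>0$ such that $\phi_\pm=\phi(\pm\Delta)-\phi(0)$ are not both zero. Let $N=\Delta(I-p)$, with $I$ Bernoulli of parameter $p$. Enumerating the values of $(I_0,I_1)$ gives
$$h(N)=(1-\beta_1)p(1-p)\Delta\big[(1-p)(\phi_-+\beta_1\phi_+)-p(\phi_++\beta_1\phi_-)\big].$$
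If this vanished for all $p\in(0,1)$, then $\phi_-+\beta_1\phi_+=\phi_++\beta_1\phi_-=0$. Since $\beta_1<1$, this would force $\phi_\pm=0$. So the additive construction applies for some $p$. ∎

### E. Classification Proof

We first construct one weak feature.

**Lemma 3.** *Fix $\beta_1$, $\epsilon$ and $N_b$. There are $c>0$ and $x\in\mathbb R^n$ with $\sum_kx_k>0$ such that the mean $Y$ of $N_b$ independent uniform draws from the entries of $x$ satisfies the following, for all $\beta_2$ allowed in Theorem 5.*

*(a) For diffGrad, $H(qY)\le-c$ for all $q\in[1/2,1]$.*

*(b) For Adam and lagged diffGrad, $H(qY)\ge0$ for all $q>0$.*

*Proof.* We choose a rational $p\in(1/2,1)$, then $n$ with $pn$ an integer, and then $S$. Put
$$x_k=S\quad(k\le pn),\qquad x_k=-S+k\sqrt S\quad(k>pn).$$
The sum of the entries is positive. Write $Y=SZ+\sqrt S\,W$, where $Z$ is the batch mean of the signs $\pm1$ and $W$ is the batch mean of $k\mathbf 1\{k>pn\}$. Let $(Z_j,W_j)$ be independent copies. In this proof, $m$ and $v$ are formed from the $Z_j$, so $|m|\le1$ and $v\le1$.

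*Step 1: a uniform moment bound.* We claim that
$$\mathbb E[1/v]\le12N_b^2. \tag{19}$$
Nonzero values of $|Z|$ are at least $1/N_b$. This proves (19) for odd $N_b$ and all $\beta_2$.

For even $N_b$, we have $\mathbb P(Z=0)\le1/2$. When $\beta_2=3/4$, keeping only the first nonzero term of $v$ gives
$$\mathbb E[1/v]\le4N_b^2\sum_{j\ge0}(4/3)^j2^{-j}=12N_b^2.$$
For $\beta_2>3/4$, the generating function of the weights $u_j$ is that for $3/4$ multiplied by $4(1-\beta_2)(1-3z/4)/(1-\beta_2z)$. This factor has nonnegative coefficients summing to one. So $v$ is a convex combination of shifted copies of its version at $3/4$, and Jensen's inequality gives (19).

*Step 2: choice of $p$.* Given $|Z|=k/N_b>0$, the odds of a positive sign are $(p/(1-p))^k$. Hence
$$0\le\mathbb E\big[Z\,\big|\,|Z|\big]\le\nu:=(p/(1-p))^{N_b}-1. \tag{20}$$
The variable $v$ depends only on the $|Z_j|$. So (19) and (20) give $\mathbb E[m/\sqrt v]\le4N_b\nu$.

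Let $\mathcal E$ be the event that all draws in batches $0$ and $1$ have index at most $pn$. On $\mathcal E$ we have $Z_0=Z_1=1$. By (20), the terms with $j\ge2$ make a nonnegative contribution to $\mathbb E[\mathbf 1_{\mathcal E}\,m/\sqrt v]$. For the diffGrad weights, this expectation is therefore at least $\lambda4^{-N_b}$. Put $c=\lambda4^{-N_b}/8$ and choose $p$ with $4N_b\nu\le c$. Then
$$\mathbb E\big[(1-\tfrac12\mathbf 1_{\mathcal E})\,m/\sqrt v\big]\le-3c.$$

*Step 3: choice of $n$.* Let $\mathcal C\supseteq\mathcal E$ be the event $(Z_0,W_0)=(Z_1,W_1)$. On $\mathcal C\setminus\mathcal E$, batch $0$ contains an index above $pn$. Condition on the position of the first such index and on all other draws. At most one of its $(1-p)n$ equally likely values gives $W_0=W_1$. So $\mathbb P(\mathcal C\setminus\mathcal E)\le1/((1-p)n)$. By (19) and the Cauchy–Schwarz inequality, for large $n$,
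$$\mathbb E\big[(1-\tfrac12\mathbf 1_{\mathcal C})\,m/\sqrt v\big]\le-2c. \tag{21}$$

*Step 4: choice of $S$.* For $y\in[0,1]$, put $\Phi_y=m/((1-y)\sqrt v+y)$. Let $\tilde\Phi_y$ be the same expression formed from the $Y_j/S$. With $y=\epsilon/(qS+\epsilon)$ and $\xi=\phi(qY_1-qY_0)$,
$$H(qY)=(1-y)\,\mathbb E[\xi\tilde\Phi_y].$$
We have $|Y_j/S-Z_j|\le n/\sqrt S$, and $|Y_j/S|\ge|Z_j|/2$ for large $S$. It follows that
$$|\tilde\Phi_y-\Phi_y|\le\frac{4n}{v\sqrt S},\qquad|\Phi_y-\Phi_0|\le\frac yv. \tag{22}$$

For diffGrad, as $S\to\infty$, we have $y\to0$ and $\xi\to1-\frac12\mathbf 1_{\mathcal C}$. Both limits are uniform in the sample and in $q\in[1/2,1]$, because $(Z,W)$ takes finitely many values. So (19), (21) and (22) give (a) for large $S$, uniformly in $\beta_2$.

For Adam and lagged diffGrad, consider $j$ with $w_j>0$. The factor $\xi/((1-y)\sqrt v+y)$ is at least $1/2$, and it depends on batch $j$ only through $|Z_j|$. By (20), $\mathbb E[\xi\Phi_y]\ge\frac12\mathbb EZ=p-\frac12$. By (19) and (22),
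$$\mathbb E[\xi\tilde\Phi_y]\ge p-\tfrac12-48N_b^2\,n/\sqrt S.$$
This is positive for large $S$, which proves (b). ∎

*Proof of Theorem 5.* Let $x^{(1)},\dots,x^{(n)}$ be the cyclic shifts of the vector $x$ from Lemma 3, and put $\Sigma=\sum_kx_k>0$. For a large integer $R$, define
$$z_k=\big(R^{3/4},\,x^{(k)},\dots,x^{(k)}\big)\in\mathbb R^{1+Rn},$$
with $R$ copies of $x^{(k)}$. The logistic loss on these data satisfies (A1). The first coordinate vector gives normalized margin at least $(1+\|x\|^2/\sqrt R)^{-1/2}$. Choose $R$ so that this is at least $\gamma$ and $R^{3/4}-cR\Sigma\le-2$.

Consider the plane on which all coordinates of $\theta$ after the first are equal. On it, all examples have the same margin $\omega$. With $q=1/(1+e^\omega)$, the first gradient coordinate is $-qR^{3/4}$, and each other coordinate has the law of $-qY$. Hence the solution of $\dot\vartheta=-V(\vartheta)$ starting at $0$ stays in this plane, and
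$$\dot\omega=R^{3/4}H(qR^{3/4})+R\Sigma\,H(qY). \tag{23}$$
Here $H(qR^{3/4})=\phi(0)\,qR^{3/4}/(qR^{3/4}+\epsilon)\in(0,1)$.

For Adam and lagged diffGrad, the right side of (23) is positive and continuous in $\omega$, by Lemma 3(b). So $\omega(\tau)\to\infty$. Lemma 1(c) then gives part (b) and the last claim of Corollary 2.

For diffGrad, Lemma 3(a) gives $\dot\omega\le-2$ whenever $\omega\le0$. So $\omega(\tau)\le-2\tau$. It remains to control the iterates for all time, including off the plane.

By (12), $V(\theta)$ is a continuous function of the numbers $q_k=1/(1+e^{\langle z_k,\theta\rangle})$, and this function extends continuously to $[0,1]^n$. When all $q_k=1$, the computation in (23) gives $\langle z_k,V\rangle\ge2$ for every $k$. So there is $\Omega>0$ such that $\langle z_k,V(\theta)\rangle\ge1$ for all $k$ whenever all margins are at most $-\Omega$.

Work on the event (11), and let $t_0$ be the first time with $\tau_{t_0}\ge\Omega+2$. By Lemma 1(c), for small $\alpha$ all margins of $\theta_{t_0+1}$ are at most $1-2\tau_{t_0}\le-\Omega-1-\tau_{t_0}$. As long as all margins stay at most $-\Omega$, applying (11) at times $t$ and $t_0$ gives
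$$\langle z_k,\theta_{t+1}\rangle\le-\Omega-1-\tau_t+2K\|z_k\|\sqrt{\alpha\tau_t}\le-\Omega-1-\frac{\tau_t}2+2K^2\|z_k\|^2\alpha.$$
For small $\alpha$, this is at most $-\Omega-\tau_t/2$. By induction it holds for all $t\ge t_0$, so every margin tends to $-\infty$. Since $\pi$ is arbitrary, part (a) follows. ∎
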